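\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{prop}{Proposition}[section]
\newtheorem{thm}[prop]{Theorem}
\numberwithin{equation}{section}

\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\XO}{X_{\Omega}}
\newcommand{\du}{\mathrm{d}u}

\begin{document}

\title[Iteration Bounds for Stochastic Convex Feasibility]{A Short Proof of the Iteration Bounds \\ for the Stochastic Convex Feasibility Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Renegar and Zhou bounded the number of Polyak steps needed to satisfy, up to a tolerance $\epsilon$, all but a fraction $\Gamma$ of a family of randomly sampled convex constraints. We give a short, self-contained proof of their theorems, based on one decreasing potential. A telescoping sum bounds the expected number of iterations, and a one-step recursion gives the concentration inequality, in a stronger form. H\"olderian growth calls only for a rescaling of the potential, and the same potential yields the deterministic bounds for the high-confidence version of the method. No hypothesis is added, and every constant is retained or improved.
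\end{abstract}

\maketitle

\section{{\bf Introduction}}

A stochastic convex feasibility problem consists of convex constraints $f_\omega(x)\le 0$, indexed by a probability space $(\Omega,\mathcal F,P)$ and accessible through sampling. Randomized subgradient methods for it were studied by Polyak \cite{polyak2001} and, with minibatches, by Necoara and Nedi\'c \cite{nn}. In that line of work, progress is tied to the average violation of the constraints.

Renegar and Zhou \cite{rz} ask instead for a point at which the constraints violated by more than $\epsilon$ have measure at most $\Gamma$. Their method takes a Polyak step for the worst constraint in each minibatch.\footnote{For linear inequalities, this selection rule is that of the sampling Kaczmarz--Motzkin method \cite{dhn}. Gladin, Popova and Babinskii \cite{gpb} use it to minimize a finite maximum, with other step sizes and another measure of accuracy.} They bound its running time in expectation and with concentration, improve the bound under H\"olderian growth, and give a variant that certifies its output with high confidence.

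The only proof of these results known to us is the original one. It introduces a counting process with an absorbing state, compares it with a Bernoulli process, and estimates ratios of negative binomial probabilities. Under growth it divides the run into stages of halving tolerance, applies the first theorem anew at the random start of each stage, and sums over stages. It then returns to the Bernoulli process for concentration, and goes through the stages once more for the high-confidence variant.

All of these constructions can be omitted. It suffices to exhibit a nonnegative quantity that never increases and that, until the goal is met, falls by at least $1$ with probability at least $p$ at each step. In general this quantity is a multiple of the squared distance to the feasible set. Under growth it is an integral with that multiple as its upper limit. Arguments of this kind are standard in drift analysis \cite{hajek,hy,lw}, and we claim no novelty for the technique. Our contribution is the choice of potential and exponent that delivers the bounds of \cite{rz}, constants included, with almost no computation. The proofs below invoke no result from the literature.

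Sections \ref{basics}, \ref{growth} and \ref{confidence} prove Theorems 2.1, 3.1 and 4.1 of \cite{rz}, respectively. Remarks after each statement compare it with the original and give the sources of the ideas.

\section{{\bf Basics}}\label{basics}

The setting is that of \cite{rz}. The feasible set $\XO:=\{x\mid f_\omega(x)\le0\text{ for all }\omega\}$ is nonempty, $z_0$ is its nearest point to the starting point $x_0$, and $\mathcal B:=\{x\mid\|x-z_0\|\le\|x_0-z_0\|\}$, the norm being Euclidean. Each $f_\omega$ is convex, and is $M$-Lipschitz on an open set containing $\mathcal B$. Its subgradients at points of $\mathcal B$ therefore have norm at most $M$.

\begin{quote}
$\mathtt{PolyakFM}$, with minibatch size $L\ge1$. For $k=0,1,\ldots$, iteration $k+1$ is:
\begin{enumerate}
\item Draw $L$ new independent samples from $P$.
\item Among them, pick $\omega$ with $f_\omega(x_k)$ largest, and call this value $\epsilon_k$.
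\item If $\epsilon_k\le0$, put $x_{k+1}=x_k$. Otherwise pick $g\in\partial f_\omega(x_k)$ and put $x_{k+1}=x_k-\epsilon_k\,g/\|g\|^2$.
\end{enumerate}
\end{quote}

As usual, the functions and the choices are understood to be measurable. We write $\Prob_k$ and $\Ex_k$ for probability and expectation conditional on the first $k$ minibatches, which determine $x_0,\ldots,x_k$.

Fix $0<\Gamma<1$ and $0<\epsilon<M\,\dist(x_0,\XO)$. Let $\Omega(x,t):=\{\omega\mid f_\omega(x)\le t\}$. The running time to be bounded is
\[
 T:=\inf\{k\ge0\mid P(\Omega(x_k,\epsilon))\ge1-\Gamma\}.
\]
Put
\[
 s_k:=\Big(\frac{M\,\dist(x_k,\XO)}{\epsilon}\Big)^2,\qquad
 p:=1-(1-\Gamma)^L,\qquad
 r:=\frac{1}{1+\frac12\frac{p}{1-p}}=1-\frac{p}{2-p}.
\]

\begin{thm}\label{thm.basic}
With $E:=s_0/p$, the running time of $\mathtt{PolyakFM}$ satisfies
\begin{equation}\label{eq.main}
 \Ex[T]\le E\qquad\text{and}\qquad \Prob(T\ge k)\le\tfrac12\,r^{\,k-2E}\quad\text{for all integers }k\ge1.
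\end{equation}
\end{thm}

\noindent{\bf Remarks:}
\begin{enumerate}
\item Theorem 2.1 of \cite{rz} asserts that $\Ex[T]\le E$ and that $\Prob(T=k)\le\frac12r^{k-\lceil2E\rceil}$ for $k\ge2E$. Since $0<r<1$, this follows from \eqref{eq.main}, which bounds the entire tail.
\item Proposition \ref{prop.step} is the classical estimate for a Polyak step \cite{polyak1969}, and is also the starting point of \cite{rz}. The two halves of Proposition \ref{prop.drift} are instances of the additive drift argument \cite{hy} and of Hajek's exponential method \cite{hajek}; see \cite{lw} for general forms.
\end{enumerate}

\begin{prop}\label{prop.step}
Whatever the minibatches, all iterates lie in $\mathcal B$, and
\[
 s_{k+1}\le s_k-(\max\{\epsilon_k,0\}/\epsilon)^2 .
\]
\end{prop}

\noindent{\bf Proof:} Suppose inductively that $x_k\in\mathcal B$. We may assume $\epsilon_k>0$. For $z\in\XO$, convexity gives $\langle g,x_k-z\rangle\ge f_\omega(x_k)-f_\omega(z)\ge\epsilon_k$. Hence $g\neq0$ and
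\[
 \|x_{k+1}-z\|^2=\|x_k-z\|^2-\frac{2\epsilon_k\langle g,x_k-z\rangle-\epsilon_k^2}{\|g\|^2}\le\|x_k-z\|^2-\frac{\epsilon_k^2}{M^2}.
\]
Take $z=z_0$ to get $x_{k+1}\in\mathcal B$, and take the infimum over $z$ to get the inequality. \hfill$\Box$

\begin{prop}\label{prop.drift}
Let $V_0\ge V_1\ge\cdots\ge0$, where $V_k$ is determined by the first $k$ minibatches (so $V_0$ is a constant). Suppose that for every $k$,
\begin{equation}\label{eq.drop}
 \Prob_k(V_{k+1}\le V_k-1)\ge p\quad\text{on the event }\{T>k\}.
\end{equation}
Then \eqref{eq.main} holds for every $E\ge V_0/p$.
\end{prop}

\noindent{\bf Proof:} By \eqref{eq.drop}, $p\,\Prob(T>k)\le\Ex[V_k-V_{k+1}]$. Summing over $k\ge0$ gives $p\,\Ex[T]\le V_0$.

For the tail, the formula $r=1-\frac p{2-p}$ gives
\[
 1-p+p\,\frac r2=r\qquad\text{and}\qquad r^{2/p}=r\cdot r^{(2-p)/p}\le\frac re\le\frac r2 .
\]
Let $W_k:=r^{-2V_k/p}$ if $T>k$, and $W_k:=0$ otherwise. This sequence never increases, and $W_{k+1}\le\frac r2W_k$ whenever $V_{k+1}\le V_k-1$. So by \eqref{eq.drop},
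\[
 \Ex_k[W_{k+1}]\le\Big(1-p+p\,\frac r2\Big)W_k=r\,W_k .
\]
On $\{T>k\}$, \eqref{eq.drop} and $V_{k+1}\ge0$ force $V_k\ge1$, and thus $W_k\ge2/r$, almost surely. Therefore, for $k\ge1$,
\[
 \Prob(T\ge k)\le\tfrac r2\,\Ex[W_{k-1}]\le\tfrac12\,r^k\,W_0\le\tfrac12\,r^{\,k-2E}.\tag*{$\Box$}
\]

\noindent{\bf Proof of Theorem \ref{thm.basic}:} The maximum $\epsilon_k$ is below a threshold only when all $L$ sampled values are. Thus, for any $t$ determined by the first $k$ minibatches,
\begin{equation}\label{eq.sample}
 P\{\omega\mid f_\omega(x_k)\ge t\}\ge\Gamma\quad\Longrightarrow\quad\Prob_k(\epsilon_k<t)\le(1-\Gamma)^L .
\end{equation}
If $T>k$, this applies with $t=\epsilon$. By Proposition \ref{prop.step}, the choice $V_k=s_k$ then meets the hypotheses of Proposition \ref{prop.drift}. \hfill$\Box$

\section{{\bf Growth}}\label{growth}

Progress is faster when points far from $\XO$ violate many constraints by a large amount. Renegar and Zhou make this precise as follows.

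\begin{quote}
{\bf Growth Assumption:} For some $\mu>0$, $d\ge1$ and $\Delta\in(0,1]$,
\[
 P\{\omega\mid f_\omega(x)\ge\mu\,\dist(x,\XO)^d\}\ge\Delta\qquad\text{whenever }x\in\mathcal B\setminus\XO .
\]
\end{quote}

\noindent Reading $1/0$ as $\infty$ when $d=1$, put
\[
 K:=\Big(\frac{M}{\mu^{1/d}\epsilon^{1-1/d}}\Big)^2,\qquad
 m:=\min\Big\{\frac1{4^{1-1/d}-1},\ \log_2\frac{M\,\dist(x_0,\XO)}{\epsilon}\Big\}.
\]

\begin{thm}\label{thm.growth}
If the Growth Assumption holds and $\Gamma<\Delta$, then $\mathtt{PolyakFM}$ satisfies \eqref{eq.main} with $E$ replaced by
\[
 E':=(1+3Km)/p .
\]
In addition, $\dist(x_T,\XO)\le(\epsilon/\mu)^{1/d}$.
\end{thm}

\noindent{\bf Remarks:}
\begin{enumerate}
\item Theorem 3.1 of \cite{rz} has the larger value $(4+4Km)/p$. It follows because both bounds in \eqref{eq.main} increase with $E$.
\item The stages used in \cite{rz}, which originate in \cite{rg}, are replaced here by the integral of the reciprocal of the progress per step. This device is familiar from Karp, Upfal and Wigderson \cite{kuw} and from the variable drift theorem \cite{johannsen,lw}. Yang, Jiang, Liu and Yue \cite{yjly} use such integrals to obtain convergence rates for randomized algorithms under error bounds.
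\end{enumerate}

\begin{prop}\label{prop.potential}
Define
\[
 h(u):=\max\{1,(u/K)^d\},\qquad V_k:=\int_0^{s_k}\frac{\du}{h(u)},\qquad t_k:=\max\{\epsilon,\ \mu\,\dist(x_k,\XO)^d\}.
\]
Whatever the minibatches, $1+3Km\ge V_0\ge V_1\ge\cdots\ge0$, and $V_{k+1}\le V_k-1$ if $\epsilon_k\ge t_k$.
\end{prop}

\noindent{\bf Proof:} By Proposition \ref{prop.step}, $s_k$ never increases, so neither does $V_k$. The definition of $K$ gives $h(s_k)=(t_k/\epsilon)^2$. If $\epsilon_k\ge t_k$, the interval $[s_{k+1},s_k]$ therefore has length at least $h(s_k)$, and the integrand on it is at least $1/h(s_k)$. Thus $V_k-V_{k+1}\ge1$.

To bound $V_0$, first use $h(u)\ge\max\{1,u/K\}$ and $s_0>1$:
\[
 V_0\le1+\int_1^{s_0}\frac Ku\,\du=1+K\ln s_0\le1+3K\log_2\sqrt{s_0}.
\]
If $d>1$, we also have
\[
 V_0\le K+\int_K^\infty\Big(\frac Ku\Big)^d\du=\frac K{1-1/d}\le\frac{3K}{4^{1-1/d}-1},
\]
since $4^\theta\le1+3\theta$ for $0\le\theta\le1$, by convexity. \hfill$\Box$
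\medskip

\noindent{\bf Proof of Theorem \ref{thm.growth}:} Suppose $T>k$. Then \eqref{eq.sample} applies with $t=t_k$: by the definition of $T$ if $t_k=\epsilon$, and by the Growth Assumption if $t_k>\epsilon$. So the potential of Proposition \ref{prop.potential} satisfies \eqref{eq.drop}, and Proposition \ref{prop.drift} gives both bounds on $T$.

Next, for $x\in\mathcal B$ and $t\ge0$,
\begin{equation}\label{eq.close}
 P(\Omega(x,t))\ge1-\Gamma\quad\Longrightarrow\quad\mu\,\dist(x,\XO)^d\le t .
\end{equation}
Indeed, if the conclusion fails, the Growth Assumption gives $P(\Omega(x,t))\le1-\Delta<1-\Gamma$. Taking $x=x_T$ and $t=\epsilon$ completes the proof. \hfill$\Box$

\section{{\bf Confidence}}\label{confidence}

With large enough minibatches, the computed value $\epsilon_k$ certifies the quality of $x_k$. Given $0<\alpha<1$, the algorithm $\mathtt{confidentPFM}$ of \cite{rz} is $\mathtt{PolyakFM}$ with a minibatch of size
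\[
 L_j:=\Big\lceil\frac1\Gamma\ln\frac{2j^2}{\alpha}\Big\rceil
\]
in iteration $j=1,2,\ldots$. It is said to make an \emph{error} at $x_k$ if $P(\Omega(x_k,\epsilon_k))<1-\Gamma$.

\begin{thm}\label{thm.conf}
With probability at least $1-\alpha$, $\mathtt{confidentPFM}$ never makes an error. Every run produces a value $\epsilon_k\le\epsilon$ within $1+\lfloor s_0\rfloor$ iterations. If the Growth Assumption holds and $\Gamma<\Delta$, every error-free run does so within $2+3Km$ iterations.
\end{thm}

\noindent{\bf Remarks:}
\begin{enumerate}
\item Theorem 4.1 of \cite{rz} is this statement with $5+4Km$ in place of $2+3Km$.
\item The set $\Omega(x_k,\epsilon_k)$ depends on the minibatch being drawn, so we compare $\epsilon_k$ with a quantile that is fixed before the draw. The resulting bound for a sample maximum is well known; see Tempo, Bai and Dabbene \cite{tbd}. Spreading the risk $\alpha$ summably over the iterations, as \cite{rz} does, appears earlier in the stopping rule of Oishi \cite{oishi}.
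\end{enumerate}

\noindent{\bf Proof of Theorem \ref{thm.conf}:} The map $t\mapsto P(\Omega(x_k,t))$ is a distribution function, so there is a least $q_k$ at which its value is at least $1-\Gamma$. An error at $x_k$ means exactly that $\epsilon_k<q_k$. Letting $t\uparrow q_k$ shows that $P\{\omega\mid f_\omega(x_k)<q_k\}\le1-\Gamma$, so \eqref{eq.sample} applies with $t=q_k$ and $L=L_{k+1}$. The probability that some error occurs is therefore at most
\[
 \sum_{j\ge1}(1-\Gamma)^{L_j}\le\sum_{j\ge1}e^{-\Gamma L_j}\le\sum_{j\ge1}\frac{\alpha}{2j^2}<\alpha .
\]

Now suppose the values $\epsilon_0,\ldots,\epsilon_{n-1}$ from the first $n$ iterations all exceed $\epsilon$. By Proposition \ref{prop.step}, each of these iterations lowers $s_k$ by at least $1$, so $n\le\lfloor s_0\rfloor$. Under the further hypotheses, \eqref{eq.close} with $x=x_k$ and $t=\epsilon_k$ shows that $\epsilon_k\ge t_k$ for all $k<n$. Proposition \ref{prop.potential} then gives $n\le V_0\le1+3Km$. For the largest such $n$, iteration $n+1$ produces $\epsilon_n\le\epsilon$. \hfill$\Box$

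\end{document}
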